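\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref,times}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\lip}[1]{\| #1 \|_{\mathrm{Lip}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\title{Local--global correlations of noisy spin dynamics\\ with finite-range, nonreciprocal interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

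\begin{document}

\maketitle

\begin{abstract}
The principle of low rattling predicts that a nonequilibrium steady state favors the states it leaves slowly, in the sense that its effective potential is correlated with the logarithm of the exit rate. Rigorous support has come from chains with explicit stationary distributions or independent random rates, but a driven many-body system generally has neither. We study Glauber dynamics of $N$ spins on a $d$-dimensional lattice, with arbitrary finite-range interactions, which need not be reciprocal, and flip rates bounded away from zero. We find that, if $N$ is large and the exit rates are not all equal, then the correlation is at least a positive constant that depends only on the dimension, the range, and the smallest flip rate. No disorder, weak coupling, or rapid mixing is required. The constant can be small, but at weak coupling we compute the correlation to leading order, uniformly for large $N$. For finite-range, positive rates that are not of Glauber form, a lower bound of the same kind holds for the exit rate minus the entry rate. We apply these results to nonreciprocal spin glasses with bounded couplings and to Toom's model. The proof runs the dynamics backward from the uniform distribution, and combines a finite-energy estimate with an uncertainty relation.
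\end{abstract}

\section{Introduction}\label{sec:intro}

Away from equilibrium, there is no general counterpart of the Boltzmann distribution. The stationary distribution of a continuous-time Markov chain that violates detailed balance depends on all of its transition rates, and Landauer's ``blowtorch'' argument shows that no local property of states can determine it in every case \cite{Lan75}. Chvykov et al.\ \cite{CBV21} nevertheless proposed that complex driven systems tend to occupy the states in which they move, or ``rattle,'' the least. Their motivating examples were collectives, like swarms of robots, whose components respond to their neighbors. This paper proves a form of their prediction for a standard lattice model of such collectives, in which noisy spins follow arbitrary finite-range rules.

\subsection{Spin-flip parameterization}

Let $\Lambda$ be a set of $N$ sites in a discrete torus $\T = (\Z/m\Z)^d$, and let $|x-y|$ denote the $\ell^\infty$ distance on $\T$. Since $m$ is arbitrary, this includes every finite subset of $\Z^d$. A state is a configuration $\eta \in \{-1,1\}^\Lambda$, and $\eta^x$ is the state obtained by flipping the spin at $x$. We consider a Markov chain $\mathbf{Q}$ that jumps from $\eta$ to $\eta^x$ at a rate $Q_x(\eta) > 0$. We denote its stationary distribution by $\pi$, and the rate of the reverse jump by $\wt Q_x(\eta) = Q_x(\eta^x)$. The exit rate and the entry rate of a state are
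\[
q = \sum_{x \in \Lambda} Q_x \qquad \text{and} \qquad \wt q = \sum_{x \in \Lambda} \wt Q_x .
\]

In the language of energy landscapes \cite{OGH20,CR25a}, the ratio $Q_x/\wt Q_x$ records the combined effect of wells and forces on a jump. For a given ratio, the sum $Q_x + \wt Q_x$ records the height of the barrier. We call $\mathbf{Q}$ a \emph{Glauber dynamics} if all of these sums equal $1$. Equivalently,
\begin{equation}\label{eq:glauber}
Q_x(\eta) = \tfrac12 \big( 1 - \eta_x \tanh b_x(\eta) \big),
\end{equation}
where the local field $b_x$ is a function of the spins other than $\eta_x$. We do not require the fields to derive from a common energy. When they do not, detailed balance fails and there is usually no useful formula for $\pi$.

\subsection{Local--global correlations in many-body systems}

Calvert and Randall \cite{CR24} formulated the principle of low rattling in terms of the correlation
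\[
\rho = \Corr(-\log \pi, \log q)
\]
between the effective potential $-\log\pi$, which is global, and the log exit rate, which is local. Throughout, $\Var$, $\Cov$, and $\Corr$ refer to the uniform distribution $u$ on states.

In \cite{CR25a}, the same authors asked why this correlation arises and how typical it is. They showed that it is high for reversible dynamics on landscapes of independent Gaussian wells with comparatively small barriers, and singled out the nonreversible case as an open problem. They also estimated $\rho$ for a particle system and for reversible dynamics of the Sherrington--Kirkpatrick model at high temperature \cite{CR25b}. For nonreversible chains on dense networks with independent edge weights, Calvert, den Hollander, and Randall \cite{CdHR25} and Calvert \cite{Cal26} proved that $\pi$ is asymptotically proportional to $1/q$.

These arguments do not reach driven systems of interacting components. Such a system has $2^N$ states but only $O(N)$ parameters, so its transition rates are far from independent. It can also have several phases and mix very slowly, as Toom's model does \cite{Too80}. The effective potential of a nonreversible spin system can be controlled by expansions when the noise is high \cite{LMS90,MV93}, but little is known about it in general. We are not aware of an earlier lower bound on $\rho$ for these systems that is uniform in $N$ and allows strong interactions.

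\section{Main results}\label{sec:main}

Our results are deterministic. They concern the following class of dynamics, whose rules may differ from site to site.

\begin{definition}
Let $R \geq 1$ be an integer and let $\kappa \in (0,1/2]$. We say that $\mathbf{Q}$ is $(R,\kappa)$-local if, for every $x \in \Lambda$, the rate $Q_x$ takes values in $[\kappa,1]$ and depends only on the spins in $\cN_x = \{y \in \Lambda : |x-y| \leq R\}$.
\end{definition}

The first result states that the correlation of a local Glauber dynamics is positive and cannot vanish in the thermodynamic limit.

\begin{theorem}\label{thm:rho}
There are $\rho_0 > 0$, $\delta > 0$, and $N_0$, depending only on $d$, $R$, and $\kappa$, such that the following holds. If $\mathbf{Q}$ is an $(R,\kappa)$-local Glauber dynamics of $N \geq N_0$ spins with non-identical exit rates, then
\[
\rho \geq \rho_0 .
\]
The Glauber assumption can be weakened to $\Var(q + \wt q) \leq \delta \Var(q - \wt q)$.
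\end{theorem}

\noindent In this class, then, barriers are the only obstacle to a positive correlation. Forces of any fixed strength cannot destroy it.

\cref{thm:rho} follows from a result that allows arbitrary barriers. It is stated in terms of the \emph{net exit rate} and its variance,
\[
D = q - \wt q \qquad \text{and} \qquad V = \Var D ,
\]
both of which can be read off from the rules. For a Glauber dynamics, $D = 2q - N$. We write $\mu(f)$ for the mean of $f$ under a distribution $\mu$, and $H(\mu \,|\, \nu)$ for relative entropy.

\begin{theorem}\label{thm:general}
There are $c, C > 0$, depending only on $d$, $R$, and $\kappa$, such that, for every $(R,\kappa)$-local dynamics of $N \geq 1$ spins, each of the quantities
\[
\Var(\log\pi), \qquad \Cov(-\log\pi, D), \qquad H(\pi \,|\, u), \qquad -\pi(D)
\]
lies between $cV$ and $CV$. In particular, if $V > 0$, then $\Corr(-\log\pi, D) \geq c/\sqrt{C}$.
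\end{theorem}

\noindent The relative entropy $H(\pi \,|\, u)$ is the amount by which the entropy of the steady state falls short of its maximum, so it measures self-organization. For a Glauber dynamics, $-\pi(D)/2$ is the amount by which the mean exit rate in the steady state falls short of its average over all states. Up to constant factors, both are determined by the variance of the exit rates.

The constant $\rho_0$ that our proof produces is very small, and \cref{rem:sharp} shows that it cannot be close to $1$ in general. When the fields are weak, however, we can identify the correlation. Expand $q$ in the orthonormal basis of monomials $\eta_S = \prod_{x \in S}\eta_x$, and let $v_k$ be the fraction of $\Var q$ that is carried by the monomials of degree $k \geq 1$.

\begin{theorem}\label{thm:weak}
Let $\mathbf{Q}$ be an $(R,1/4)$-local Glauber dynamics with non-identical exit rates, such that $|Q_x - \frac12| \leq \varepsilon$ for every $x$. Then
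\[
\left| \rho - \frac{\sum_k v_k/k}{\big(\sum_k v_k/k^2\big)^{1/2}} \right| \leq C \big(\varepsilon + N^{-1/2}\big),
\]
where $C$ depends only on $d$ and $R$. If $v_k = 0$ unless $k_1 \leq k \leq k_2$, where $k_1 \geq 1$, then the fraction is at least $2\sqrt{k_1k_2}/(k_1+k_2)$.
\end{theorem}

\begin{remark}\label{rem:sharp}
\cref{thm:rho} needs some condition on the barriers, and $\rho_0$ must depend on both $R$ and $\kappa$.

\emph{Barriers.} Group the sites into adjacent pairs $(x,y)$, and let $Q_x = \frac12 - \frac18\eta_x$ and $Q_y = \frac12 + \frac14\eta_x$. Then $\log\pi$ and $q$ are increasing affine functions of the sum of the first spins of the pairs, so $\rho \to -1$ as $N \to \infty$.

\emph{Range.} Group the sites into blocks of $k \geq 2$. In each block, let the first spin flip at rate $\frac12 - \frac{\varepsilon}{2}(k^{-1/2}\eta_1 + \eta_1\cdots\eta_k)$, and the others at rate $\frac12$. By \cref{thm:weak}, $\rho \to 2\sqrt{k}/(k+1)$ as $\varepsilon \to 0$ and $N \to \infty$.

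\emph{Noise.} In \cref{eq:glauber}, let $b_x$ equal a constant $b > 1$ on a fraction $1/b$ of the sites, and equal $1$ elsewhere. Then $\pi \propto \exp(\sum_x b_x\eta_x)$, and the limit of $\rho$ as $N \to \infty$ is at most $2/(\sqrt{b}\,\tanh 1)$.
\end{remark}

The geometry of the lattice is essential to only one step of the proof (Lemma~\ref{lem:budget}). We do not know whether \cref{thm:rho} holds when the spins interact along the edges of an expander. Our results also do not cover dynamics that conserve the number of particles.

\subsection{Application to nonreciprocal spin glasses and Toom's model}

Let $\Lambda = \T$ with $m \geq 3$, and write $x \sim y$ if $y$ is one of the $2d$ nearest neighbors of $x$. Given an inverse temperature $\beta > 0$ and couplings $J_{xy} \in [-1,1]$, the nonreciprocal Edwards--Anderson model is the Glauber dynamics with fields
\[
b_x(\eta) = \beta \sum_{y:\, y \sim x} J_{xy}\,\eta_y .
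\]
We assume no relation between $J_{xy}$ and $J_{yx}$. The following bounds hold for every realization of the couplings.

\begin{theorem}\label{thm:ea}
Suppose that the nonreciprocal Edwards--Anderson model has non-identical exit rates. For every $\beta > 0$, there are $\rho_0 > 0$ and $N_0$, depending only on $d$ and $\beta$, such that $\rho \geq \rho_0$ when $N \geq N_0$. Moreover, for a constant $C$ that depends only on $d$,
\[
\rho \geq \frac{2\sqrt d}{d+1} - C\big(\beta + N^{-1/2}\big).
\]
\end{theorem}

\noindent The leading term exceeds $0.94$ in two dimensions and $0.86$ in three.

\begin{proof}
The dynamics is $(1,\kappa)$-local with $\kappa = \frac12(1 - \tanh(2d\beta))$, so the first claim follows from \cref{thm:rho}. For the second, we may assume that $d\beta \leq 1/4$ and apply \cref{thm:weak} with $\varepsilon = d\beta$. Since $\tanh b_x$ is an odd function of $2d$ spins, the monomials of $\eta_x \tanh b_x$ have even degrees between $k_1 = 2$ and $k_2 = 2d$.
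\end{proof}

Toom's model \cite{Too80} is an example that is not of Glauber form. In its continuous-time version on the two-dimensional torus, a spin flips at rate $1-p$ if its north and east neighbors both disagree with it, and at rate $p \in (0,1/2)$ otherwise. Its net exit rate is
\[
D = -\big(\tfrac12 - p\big) \sum_{x} \eta_x \big(\eta_{x+e_1} + \eta_{x+e_2}\big),
\]
which is a positive multiple of the Ising energy. By \cref{thm:general}, for every such $p$, the correlation between the effective potential of Toom's model and the Ising energy is at least a positive constant that does not depend on the size of the torus.

\subsubsection*{Organization}

We prove \cref{thm:rho,thm:general} by estimating the Dirichlet form of the effective potential. \cref{sec:relate} bounds the correlation below in terms of this form. \cref{sec:lower}, which contains most of the work, shows that the form is at least a constant multiple of $V$. \cref{sec:combine} deduces the two theorems, and \cref{sec:weak} proves \cref{thm:weak}.

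\section{Relating the correlation to a Dirichlet form}\label{sec:relate}

From now on, $\mathbf{Q}$ is $(R,\kappa)$-local and $K = (2R+1)^d$, so that $|\cN_x| \leq K$. The letters $c$ and $C$ denote positive constants that depend only on $d$, $R$, and $\kappa$, and may change from one occurrence to the next. We write $\av{f} = u(f)$ and $\|f\|_2 = \av{f^2}^{1/2}$. We also set $f^x(\eta) = f(\eta^x)$ and
\[
\nabla_x f = f^x - f, \qquad \Gamma f = \sum_x (\nabla_x f)^2, \qquad \cE(f) = \av{\Gamma f}, \qquad \lip{f}^2 = \sum_x \|\nabla_x f\|_\infty^2 .
\]
Our main object is $h = \log(\pi/u)$, which is the negative of the effective potential up to an additive constant. The first step of the proof is the following proposition.

\begin{proposition}\label{prop:cov}
The covariance of $-h$ and $D$ satisfies
\[
\frac{\kappa}{2}\,\cE(h) \leq \Cov(-h, D) \leq \frac12 \sqrt{V \cE(h)} .
\]
\end{proposition}

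We use the Poincar\'e, logarithmic Sobolev, and bounded differences inequalities on the hypercube \cite{BLM13,OD14}. They state that
\begin{equation}\label{eq:standard}
\Var f \leq \tfrac14 \cE(f), \qquad \av{F^2 \log F^2} \leq \tfrac12 \cE(F), \qquad \log\av{e^{f - \av{f}}} \leq \tfrac18 \lip{f}^2
\end{equation}
for every $f$, and for every $F$ with $\av{F^2} = 1$.

The generator of the dynamics is $L = \sum_x Q_x \nabla_x$, and its semigroup is $P_t = e^{tL}$. Because $u$ is invariant under flips, $\av{D} = 0$ and
\begin{equation}\label{eq:parts}
\av{Lf} = -\av{Df}
\end{equation}
for every $f$. Dividing the balance equation $\sum_x \pi^x \wt Q_x = \pi q$ by $\pi$ gives
\begin{equation}\label{eq:balance}
\sum_x \wt Q_x \big(e^{\nabla_x h} - 1\big) = D .
\end{equation}
In particular, $\pi$ is uniform if and only if $V = 0$.

The proof of Proposition~\ref{prop:cov} is the classical computation of the decay of relative entropy \cite{Hol71,Kun84}, applied to the uniform distribution.

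\begin{proof}[Proof of Proposition~\ref{prop:cov}]
By stationarity, $\sum_x \av{Q_x(e^{-\nabla_x h} - 1)} = \pi(Le^{-h}) = 0$. We add this to the identity $\Cov(-h,D) = \av{Lh}$ from \cref{eq:parts} to find that
\[
\Cov(-h,D) = \sum_x \big\langle Q_x \big(e^{-\nabla_x h} - 1 + \nabla_x h\big) \big\rangle \geq \kappa \sum_x \av{\cosh(\nabla_x h) - 1} \geq \frac{\kappa}{2}\,\cE(h).
\]
The first inequality holds because $e^{-s} - 1 + s \geq 0$ and the law of $\nabla_x h$ under $u$ is symmetric. The upper bound follows from the Cauchy--Schwarz and Poincar\'e inequalities.
\end{proof}

We will also need to replace $q$ with $\log q$. By comparing unit vectors, we see that non-constant functions $f$, $f'$, and $g$ satisfy
\begin{equation}\label{eq:stable}
|\Corr(g,f') - \Corr(g,f)| \leq 2\sqrt{\Var(f'-f)/\Var f}.
\end{equation}

\begin{lemma}\label{lem:log}
If $q$ and $h$ are non-constant, then $|\rho - \Corr(-h,q)| \leq CN^{-1/2}$.
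\end{lemma}

\begin{proof}
Let $f = q - \av{q}$ and $f' = \av{q}\log(q/\av{q})$. Since $\kappa N \leq q \leq N$, Taylor's theorem gives $|f' - f| \leq Cf^2/N$. The polynomial $f$ has degree at most $K$, so Bonami's lemma \cite[Chapter~9]{OD14} gives $\av{f^4} \leq 9^K \av{f^2}^2$. Hence $\Var(f'-f) \leq C(\Var f)^2/N^2$. The claim follows from \cref{eq:stable}, because $\Var f \leq \cE(q)/4 \leq K^2N/4$.
\end{proof}

\section{Bounding the Dirichlet form from below}\label{sec:lower}

Proposition~\ref{prop:cov} and the Poincar\'e inequality show that $\Corr(-h,D) \geq \kappa\sqrt{\cE(h)/V}$ when $V > 0$. The goal of this section is therefore to prove that $\cE(h) \geq cV$. The difficulty is that the sum in \cref{eq:balance} has $N$ terms. Many tiny gradients could conceivably add up to $D$, and estimating the sum directly loses a factor of $N$.

We argue as follows. Suppose that $\cE(h)$ is much smaller than $V$. By running the time reversal of the chain from $u$, we show that $u$ is then nearly the outcome of a long run of the original dynamics. That run has not settled when it reaches $u$, because the mean of $D$ is changing at the rate $\av{LD} = -V$. A noisy system that is still moving after a time $T$ is a clock, and its reading should have accumulated a variance of order $TV$. But the variance of $D$ under $u$ is only $V$.

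The idea that motion entails fluctuation comes from the thermodynamic and kinetic uncertainty relations \cite{BS15,DTB19}. Related reasoning about the loss of synchrony in noisy lattice systems appears in \cite{BGH90}. We prove the estimates that we need from scratch, as they must scale with $V$, which can be much smaller than $N$.

\subsection{A speed limit}

We begin by splitting $D$ into orthogonal local pieces. The function $\frac12(Q_x - \wt Q_x)$ is odd in $\eta_x$, so it has an expansion
\[
\tfrac12 \big(Q_x - \wt Q_x\big) = \sum_{S:\, x \in S \subseteq \cN_x} \alpha_{x,S}\,\eta_S, \qquad |\alpha_{x,S}| \leq 1 .
\]
Thus $D = \sum_S \wh D(S)\eta_S$ with $\wh D(S) = 2\sum_x \alpha_{x,S}$. For every set $S$ that satisfies $x \in S \subseteq \cN_x$ for some $x$, we fix one such site and call it $o(S)$. We define
\[
D_x = \sum_{S:\, o(S) = x} \wh D(S)\,\eta_S \qquad \text{and} \qquad a_x = \|D_x\|_\infty .
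\]
The functions $D_x$ are orthogonal and sum to $D$. Each $D_x$ is odd in $\eta_x$, depends only on the spins in $\cN_x$, and has at most $2^K$ terms. In addition, $LD_x$ is bounded by $2Ka_x$ and depends only on the spins within distance $2R$ of $x$. It follows that
\begin{equation}\label{eq:ax}
a_x \leq C, \qquad \sum_x a_x^2 \leq 2^K V, \qquad \lip{LD} \leq C\sqrt V .
\end{equation}

The next lemma limits the speed at which the mean of an observable can change. Its proof writes the divergence-free part of the drift as a sum of cycles around squares of the hypercube, in the spirit of Varadhan's sector condition \cite{Var95}.

\begin{lemma}\label{lem:speed}
Let $\mu = F^2u$ be a probability distribution. For every function $\psi$,
\[
|\mu(D)|^2 \leq CV\cE(F) \qquad \text{and} \qquad |\mu(L\psi)|^2 \leq C\big(V + \cE(F)\big)\,\mu(\Gamma\psi).
\]
\end{lemma}

\begin{proof}
Let $\tau$ flip a given set of spins, and suppose that $G\circ\tau = -G$. Then
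\begin{equation}\label{eq:odd}
|\mu(G)| = \tfrac12 \big|\big\langle (F - F\circ\tau)(F + F\circ\tau)\,G \big\rangle\big| \leq \|F - F\circ\tau\|_2 \; \mu(G^2)^{1/2}.
\end{equation}
Taking $G = D_x$ gives $|\mu(D)| \leq \sum_x a_x\|\nabla_x F\|_2$, which implies the first bound by \cref{eq:ax}.

For the second, we decompose the generator as
\[
L\psi = \frac12\sum_x D_x\nabla_x\psi + \frac12\sum_x \big(Q_x + \wt Q_x\big)\nabla_x\psi + \sum_{x}\sum_{S:\, x \in S \subseteq \cN_x} \alpha_{x,S}\,\eta_S\big(\nabla_x\psi - \nabla_{o(S)}\psi\big).
\]
Let $\gamma_x = \mu((\nabla_x\psi)^2)^{1/2}$. The $\mu$-mean of a term of the first sum is at most $a_x\gamma_x$ in absolute value. A term of the second sum is odd in $\eta_x$, so \cref{eq:odd} bounds its mean by $2\|\nabla_xF\|_2\,\gamma_x$. A term of the third sum vanishes unless $y = o(S)$ differs from $x$. In that case, it is a multiple of $\eta_S(\psi^x - \psi^y)$. Flipping both $x$ and $y$ preserves $\eta_S$ and exchanges $\psi^x$ with $\psi^y$, so \cref{eq:odd} bounds its mean by
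\[
\big(\|\nabla_xF\|_2 + \|\nabla_yF\|_2\big)(\gamma_x + \gamma_y).
\]
Each site appears in at most $C$ terms. We sum the bounds and apply the Cauchy--Schwarz inequality and \cref{eq:ax}.
\end{proof}

\subsection{Finite energy of the stationary distribution}

By itself, \cref{eq:balance} only bounds the gradients of $h$ by a quantity of order $\log N$. We need a bound that is uniform in $N$. This property is called finite energy or non-nullness, and it often appears as a hypothesis in work on nonreversible particle systems (e.g., \cite{JK14}).

\begin{lemma}\label{lem:energy}
There is $M = M(K,\kappa)$ such that $\|\nabla_x h\|_\infty \leq M$ for every $x$.
\end{lemma}

\begin{proof}
Let $(X_t)_{0 \leq t \leq 1}$ be the stationary chain. Let $\mathcal{T}_y$ be the set of times at which the spin at $y$ flips, and set
\[
n_y = |\mathcal{T}_y| \qquad \text{and} \qquad n_x' = \sum_{y \in \cN_x \setminus\{x\}} n_y .
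\]
Given $X_0$, the density of $(\mathcal{T}_y)_{y \in \Lambda}$ with respect to independent Poisson processes of rate $1$ is
\[
\prod_{y} \bigg[ \exp\Big( \int_0^1 \big(1 - Q_y(X_t)\big)\,dt \Big) \prod_{t \in \mathcal{T}_y} Q_y(X_{t-}) \bigg].
\]
The factor indexed by $y$ lies in $[\kappa^{n_y}, e]$, and it depends on $\mathcal{T}_x$ only if $y \in \cN_x$. Let $\mathcal{G}_x$ be the $\sigma$-field generated by $X_0$ and $(\mathcal{T}_y)_{y \neq x}$. Given $\mathcal{G}_x$, the law of $\mathcal{T}_x$ is therefore proportional to the Poisson law times a weight that lies in $[\kappa^{n_x + n_x'}, e^K]$.

Let $Z_{\mathrm{even}}$ and $Z_{\mathrm{odd}}$ be the Poisson integrals of this weight over the events that $n_x$ is even and odd. Since $n_x = 0$ and $n_x = 1$ each have Poisson probability $e^{-1}$,
\begin{equation}\label{eq:parity}
e^{-1}\kappa^{n_x'+1} \leq Z_{\mathrm{even}},\, Z_{\mathrm{odd}} \leq e^K .
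\end{equation}
Given $\mathcal{G}_x$, conditioning on $X_1$ only fixes the parity of $n_x$. Hence, for every $\lambda > 0$,
\[
\E\big(e^{\lambda n_x} \,\big|\, \mathcal{G}_x, X_1\big) \leq \exp\big(K + e^\lambda\big)\,\kappa^{-n_x'-1}.
\]

Fix a state $\eta$. Let $\bar n = \max_x \E(n_x \mid X_1 = \eta)$, which is finite, and let $\theta = \log(1/\kappa)$. We take logarithms in the last display, use Jensen's inequality, and average given $X_1 = \eta$, to find that
\[
\lambda \bar n \leq K + e^\lambda + \theta(K\bar n + 1).
\]
The choice $\lambda = 1 + \theta K$ gives $\bar n \leq K + e^\lambda + \theta$.

Lastly, the event that $X_1$ agrees with $\eta$ off $x$ belongs to $\mathcal{G}_x$. So $\pi(\eta^x)/\pi(\eta)$ is the expected value, given $X_1 = \eta$, of the ratio of the $\mathcal{G}_x$-conditional probabilities of $\{X_1 = \eta^x\}$ and $\{X_1 = \eta\}$. This ratio is $Z_{\mathrm{even}}/Z_{\mathrm{odd}}$ or its reciprocal. By \cref{eq:parity} and Jensen's inequality,
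\[
\frac{\pi(\eta^x)}{\pi(\eta)} \geq e^{-K-1}\,\E\big(\kappa^{n_x'+1} \,\big|\, X_1 = \eta\big) \geq e^{-K-1}\kappa^{K\bar n + 1}.
\]
Exchanging $\eta$ and $\eta^x$ gives the matching upper bound.
\end{proof}

\subsection{Running the dynamics backward}

Information propagates at a finite speed in a local dynamics. For the supremum norm, this is standard \cite[Section~I.3]{Lig85}. Lemma~\ref{lem:energy} allows us to prove it for $L^1(\pi)$ as well.

\begin{lemma}\label{lem:propagate}
Let $\|\cdot\|$ be the supremum norm or the $L^1(\pi)$ norm. For every function $f$ and $t \geq 0$,
\[
\|\nabla_x P_t f\| \leq e^{Ct}\sum_y e^{-|x-y|}\,\|\nabla_y f\| .
\]
In particular, $\sum_x \|\nabla_x P_t f\|^2 \leq Ce^{Ct}\sum_x \|\nabla_x f\|^2$.
\end{lemma}

\begin{proof}
The product rule gives $\nabla_x Lf = L\nabla_x f + \sum_{y \in \cN_x}(\nabla_x Q_y)(\nabla_y f)^x$. In either norm, $P_t$ is a contraction and, by Lemma~\ref{lem:energy}, $\|g^x\| \leq e^M\|g\|$. Duhamel's formula therefore implies that
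\[
\|\nabla_x P_t f\| \leq \|\nabla_x f\| + e^M\int_0^t \sum_{y \in \cN_x}\|\nabla_y P_s f\|\,ds .
\]
By iteration, $\|\nabla_x P_t f\| \leq \sum_y \big(\exp(te^M\mathbf{A})\big)_{xy}\|\nabla_y f\|$, where $\mathbf{A}_{xy}$ is the indicator of $|x-y| \leq R$. The entry $(\mathbf{A}^k)_{xy}$ is at most $K^k$ and vanishes if $|x-y| > kR$, so it is at most $(Ke^R)^k e^{-|x-y|}$. This proves the first bound. The second holds because the symmetric matrix with entries $e^{-|x-y|}$ has bounded row sums.
\end{proof}

Let $\mu_t$ be the law at time $t$ of the time reversal of $\mathbf{Q}$, started from $\mu_0 = u$. Explicitly,
\[
\mu_t = f_t\,\pi, \qquad \text{where} \qquad f_t = P_t e^{-h}.
\]
If $\cE(h)$ is small, then $\mu_t$ nearly solves the master equation of $\mathbf{Q}$ itself, with time running backward.

\begin{lemma}\label{lem:backward}
For every function $\psi$ and $t \geq 0$,
\[
\Big|\frac{d}{dt}\mu_t(\psi) + \mu_t(L\psi)\Big| \leq Ce^{Ct}\sqrt{\cE(h)}\;\lip{\psi}.
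\]
\end{lemma}

\begin{proof}
The function $L(f_t\psi) = \psi Lf_t + f_tL\psi + \sum_x Q_x\nabla_xf_t\,\nabla_x\psi$ has mean zero under $\pi$. Since $\frac{d}{dt}\mu_t(\psi) = \pi(\psi Lf_t)$, the quantity in question is at most $\sum_x \pi(|\nabla_xf_t|)\,\|\nabla_x\psi\|_\infty$. At time $0$, Lemma~\ref{lem:energy} gives
\[
\pi(|\nabla_xf_0|) = \big\langle |e^{-\nabla_xh} - 1| \big\rangle \leq e^M\|\nabla_xh\|_2 .
\]
By Lemma~\ref{lem:propagate}, $\sum_x \pi(|\nabla_xf_t|)^2 \leq Ce^{Ct}\cE(h)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Entropy bounds}

Write $\mu_t = F_t^2u$, where $F_t = e^{h/2}\sqrt{f_t}$. To apply Lemma~\ref{lem:speed} to $\mu_t$, we must bound $\cE(F_t)$ without a factor that grows exponentially in $t$. We first control the exponential moments of $h$, using Herbst's argument \cite[Chapter~5]{BLM13}.

\begin{lemma}\label{lem:herbst}
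The quantities $H(u\,|\,\pi)$ and $\log\pi(e^h)$ are at most $CV$. Moreover,
\[
c\,H(\pi\,|\,u) \leq -\pi(D) \leq CV .
\]
\end{lemma}

\begin{proof}
For $p \in (0,2]$, let $G_p = e^{ph/2}/\av{e^{ph}}^{1/2}$, and let $\chi$ be an antiderivative of $s \mapsto e^{(p-1)s}$. The identity $\pi(L\chi(h)) = 0$ reads
\[
\sum_x \Big\langle G_p^2\,Q_x\int_0^{\nabla_xh} e^{(p-1)s}\,ds \Big\rangle = 0 .
\]
We subtract $p$ times this from $-\av{G_p^2D} = \av{L(G_p^2)}$ and use Lemma~\ref{lem:energy} to find that
\[
-\av{G_p^2D} = p\sum_x \Big\langle G_p^2\,Q_x\int_0^{\nabla_xh} e^{(p-1)s}(e^s-1)\,ds \Big\rangle \geq cp\,\av{G_p^2\,\Gamma h}.
\]
Lemma~\ref{lem:energy} also gives $\cE(G_p) \leq Cp^2\av{G_p^2\,\Gamma h}$. Together with Lemma~\ref{lem:speed}, these bounds show that
\begin{equation}\label{eq:tilt}
\frac{c}{p}\,\cE(G_p) \leq -\av{G_p^2D} \leq C\sqrt{V\cE(G_p)},
\end{equation}
and hence $\cE(G_p) \leq Cp^2V$. The case $p = 1$ of \cref{eq:tilt} proves the second claim, because $H(\pi\,|\,u) \leq \cE(G_1)/2$ by the logarithmic Sobolev inequality.

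For the first claim, let $\Phi(p) = p^{-1}\log\av{e^{ph}}$. The same inequality gives
\[
\Phi'(p) = p^{-2}\av{G_p^2\log G_p^2} \leq CV .
\]
It remains to note that $\Phi(0+) = \av{h} = -H(u\,|\,\pi)$, that $\Phi(1) = 0$, and that $2\Phi(2) = \log\pi(e^h)$.
\end{proof}

\begin{lemma}\label{lem:fisher}
For every $T \geq 1$, we have $\int_0^T \cE(F_t)\,dt \leq CTV$.
\end{lemma}

\begin{proof}
Denote the integral by $Y$. By the product rule and Lemma~\ref{lem:energy},
\begin{equation}\label{eq:split}
\cE(F_t) \leq C\,\pi\big(\Gamma\sqrt{f_t}\big) + C\,\mu_t(\Gamma h).
\end{equation}
We address the two terms in turn. Using $\pi(L(f_t\log f_t)) = 0$ and the inequality $b\log(b/a) - b + a \geq (\sqrt b - \sqrt a)^2$, we have
\[
\frac{d}{dt}H(\mu_t\,|\,\pi) = -\sum_x \pi\Big(Q_x\Big[f_t^x\log\frac{f_t^x}{f_t} - f_t^x + f_t\Big]\Big) \leq -\kappa\,\pi\big(\Gamma\sqrt{f_t}\big).
\]
Since $H(\mu_0\,|\,\pi) \leq CV$ by Lemma~\ref{lem:herbst}, both $H(\mu_T\,|\,\pi)$ and $\int_0^T \pi(\Gamma\sqrt{f_t})\,dt$ are at most $CV$.

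Next, the time reversal has flip rates $\wt Q_xe^{\nabla_xh}$. By \cref{eq:balance} and Lemma~\ref{lem:energy},
\[
\frac{d}{dt}\mu_t(h) = \sum_x \mu_t\big(\wt Q_xe^{\nabla_xh}\,\nabla_xh\big) = \mu_t(D) + \sum_x \mu_t\Big(\wt Q_x\int_0^{\nabla_xh} se^s\,ds\Big) \geq \mu_t(D) + c\,\mu_t(\Gamma h).
\]
The variational formula for relative entropy gives $\mu_T(h) \leq H(\mu_T\,|\,\pi) + \log\pi(e^h) \leq CV$, and we know that $-\mu_0(h) = H(u\,|\,\pi) \leq CV$. Also, $\int_0^T|\mu_t(D)|\,dt \leq C\sqrt{TVY}$ by Lemma~\ref{lem:speed}. Hence
\[
\int_0^T \mu_t(\Gamma h)\,dt \leq CV + C\sqrt{TVY}.
\]
Integrating \cref{eq:split} now gives $Y \leq CV + C\sqrt{TVY}$, which implies the claim.
\end{proof}

\subsection{A bound on the accumulated variance}

If $\mu_t$ solved the backward master equation exactly, then $\int_0^T\mu_t(\Gamma P_tD)\,dt$ would be comparable to the variance that the noise contributes to $D$, which could not exceed $V$. We cannot use Lemma~\ref{lem:backward} to track this variance directly, because $\lip{D^2}$ is too large. Instead, we track the variances of the parts of $D$ that lie in boxes of a fixed radius $\ell$.

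\begin{lemma}\label{lem:budget}
For every $T \geq 1$ and integer $\ell \geq 1$,
\[
\int_0^T \mu_t(\Gamma P_tD)\,dt \leq \frac{V}{\kappa} + e^{CT}\Big(\frac{V}{\ell} + \ell^d\sqrt{V\cE(h)}\Big).
\]
\end{lemma}

\begin{proof}
For $z \in \T$, let $U_z$ be the ball of radius $\ell$ about $z$ in $\T$, and let $|U| \leq (3\ell)^d$ be its size. Define
\[
\psi_{z,t} = |U|^{-1/2}\sum_{x \in U_z\cap\Lambda} P_tD_x \qquad \text{and} \qquad \Psi_t = \sum_{z \in \T}\psi_{z,t}^2 .
\]
Each site lies in $|U|$ balls and the $D_x$ are orthogonal, so $\mu_0(\Psi_0) = V$. By Lemma~\ref{lem:propagate},
\begin{equation}\label{eq:decay}
\|\nabla_wP_tD_x\|_\infty \leq Ce^{Ct}\,a_x\,e^{-|w-x|}
\end{equation}
for all sites $w$ and $x$. Since $\|\psi_{z,t}\|_\infty \leq C|U|^{1/2}$, we have $\|\nabla_w\Psi_t\|_\infty \leq C|U|\sum_x\|\nabla_wP_tD_x\|_\infty$. So \cref{eq:ax,eq:decay} imply that $\lip{\Psi_t} \leq Ce^{Ct}\ell^d\sqrt V$.

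The function $\Psi_t$ satisfies $\partial_t\Psi_t = L\Psi_t - \sum_{z,w}Q_w(\nabla_w\psi_{z,t})^2$. By Lemma~\ref{lem:backward},
\[
\frac{d}{dt}\big[\mu_t(\Psi_t)\big] \leq -\kappa\sum_z\mu_t(\Gamma\psi_{z,t}) + Ce^{Ct}\ell^d\sqrt{V\cE(h)}.
\]
We integrate and use $\Psi_T \geq 0$ to find that
\begin{equation}\label{eq:boxes}
\int_0^T\sum_z\mu_t(\Gamma\psi_{z,t})\,dt \leq \frac V\kappa + e^{CT}\ell^d\sqrt{V\cE(h)}.
\end{equation}

It remains to remove the boxes. Expanding the squares gives
\[
\Gamma P_tD - \sum_z\Gamma\psi_{z,t} = \sum_{w,x,y}\Big(1 - \frac{|U_x\cap U_y|}{|U|}\Big)(\nabla_wP_tD_x)(\nabla_wP_tD_y).
\]
The first factor lies between $0$ and $d|x-y|/\ell$, and $|x-y| \leq (1+|w-x|)(1+|w-y|)$. By \cref{eq:decay,eq:ax}, the right-hand side is at most
\[
\frac{Ce^{Ct}}{\ell}\sum_w\Big(\sum_x (1+|w-x|)\,e^{-|w-x|}\,a_x\Big)^2 \leq \frac{Ce^{Ct}}{\ell}\,V .
\]
Adding its integral to \cref{eq:boxes} completes the proof.
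\end{proof}

\subsection{Lower bound on the Dirichlet form}

We can now carry out the argument described at the start of the section.

\begin{proposition}\label{prop:lower}
Every $(R,\kappa)$-local dynamics satisfies $\cE(h) \geq cV$.
\end{proposition}

\begin{proof}
Assume that $V > 0$, and let $r = \sqrt{\cE(h)/V}$ and $T \geq 1$. By Lemmas~\ref{lem:backward} and~\ref{lem:propagate} and \cref{eq:ax},
\[
\Big|\frac{d}{dt}\big[\mu_t(P_tLD)\big]\Big| \leq Ce^{Ct}\sqrt{\cE(h)}\;\lip{P_tLD} \leq Ce^{Ct}\,rV .
\]
By \cref{eq:parts}, $\mu_0(LD) = -V$. Since $L$ and $P_t$ commute, it follows that
\[
\int_0^T|\mu_t(LP_tD)|\,dt \geq TV\big(1 - e^{CT}r\big).
\]
On the other hand, Lemma~\ref{lem:speed} and the Cauchy--Schwarz inequality imply that
\[
\int_0^T|\mu_t(LP_tD)|\,dt \leq C\bigg(\int_0^T\big(V + \cE(F_t)\big)\,dt\bigg)^{1/2}\bigg(\int_0^T\mu_t(\Gamma P_tD)\,dt\bigg)^{1/2}.
\]
We bound these two integrals with Lemmas~\ref{lem:fisher} and~\ref{lem:budget}, and divide by $TV$. We obtain a constant $C_1 = C_1(d,R,\kappa) \geq 1$ such that, for all $T \geq 1$ and integers $\ell \geq 1$,
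\[
1 - e^{C_1T}r \leq \frac{C_1}{\sqrt T}\Big(1 + e^{C_1T}\big(\ell^{-1} + \ell^dr\big)\Big)^{1/2}.
\]
Take $T = 16C_1^2$ and then $\ell = \lceil e^{C_1T}\rceil$. If $r \leq \frac12e^{-C_1T}\ell^{-d}$, then the left-hand side is at least $1/2$ and the right-hand side is at most $\sqrt3/4$, which is impossible. Hence $r > \frac12e^{-C_1T}\ell^{-d}$, and this bound depends only on $d$, $R$, and $\kappa$.
\end{proof}

\section{Combining the propositions}\label{sec:combine}

\begin{proof}[Proof of \cref{thm:general}]
If $V = 0$, then $\pi = u$ and all four quantities vanish, so assume that $V > 0$. Propositions~\ref{prop:cov} and~\ref{prop:lower} imply that $cV \leq \cE(h) \leq V/\kappa^2$, and therefore that $cV \leq \Cov(-h,D) \leq CV$. The bounds on the variance follow from
\[
\Cov(-h,D)^2/V \leq \Var h \leq \cE(h)/4 .
\]

By Lemma~\ref{lem:herbst}, it only remains to show that $H(\pi\,|\,u) \geq cV$. Recall that $\pi(LD) = 0$ and $\av{LD} = -V$. For every $s > 0$, the variational formula for relative entropy, the last inequality in \cref{eq:standard}, and \cref{eq:ax} give
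\[
H(\pi\,|\,u) \geq s\,\pi(LD) - \log\av{e^{sLD}} \geq sV - Cs^2V .
\]
We take $s = 1/(2C)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:rho}]
A Glauber dynamics has $q + \wt q = N$, so it suffices to assume that $\Var(q + \wt q) \leq \delta V$. Since $2q = D + (q + \wt q)$ is non-constant, $V$ is positive. Hence $h$ is non-constant and $\rho$ is well defined. By \cref{thm:general}, $\Corr(-h,D) \geq c_1$ for some $c_1 = c_1(d,R,\kappa) > 0$. By \cref{eq:stable} and Lemma~\ref{lem:log},
\[
\rho \geq c_1 - 2\sqrt\delta - CN^{-1/2}.
\]
This is at least $\rho_0 = c_1/2$ if $\delta = (c_1/8)^2$ and $N \geq (4C/c_1)^2$.
\end{proof}

\section{Computing the correlation at weak coupling}\label{sec:weak}

\cref{thm:weak} concerns the regime of the high-noise expansions in \cite{LMS90,MV93}. We need an error that is small relative to $\sqrt V$, even when $V$ is much smaller than $\varepsilon^2N$, so we give a direct proof using a maximum principle.

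\begin{proof}[Proof of \cref{thm:weak}]
We may assume that $\varepsilon$ is smaller than a constant depending on $d$ and $R$. The solution of $\frac12\sum_y\nabla_yh_1 = D$, which is the linearization of \cref{eq:balance}, is
\[
h_1 = -\sum_S \frac{\wh D(S)}{|S|}\,\eta_S .
\]
Each $\nabla_yh_1$ depends only on the spins within distance $2R$ of $y$. Since $|\wh D(S)| \leq 2K\varepsilon$, we have $\|\nabla_yh_1\|_\infty \leq C\varepsilon$. We also have $\lip{h_1} \leq C\sqrt V$ and $\Var h_1 \geq V/K^2$.

Let $g = h - h_1$ and $Q_y' = \wt Q_ye^{\nabla_yh_1}$, so that $|Q_y' - \frac12| \leq C\varepsilon$. In these terms, \cref{eq:balance} becomes
\begin{equation}\label{eq:residual}
\sum_y Q_y'\big(e^{\nabla_yg} - 1\big) = \xi, \qquad \text{where} \qquad \xi = \sum_y\Big(\tfrac12\nabla_yh_1 - \wt Q_y\big(e^{\nabla_yh_1} - 1\big)\Big).
\end{equation}
The term of $\xi$ indexed by $y$ is bounded by $C\varepsilon\|\nabla_yh_1\|_\infty$. Like $Q_y'$, it depends only on the spins within distance $2R$ of $y$. Hence $\lip{\xi} \leq C\varepsilon\sqrt V$.

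Let $t_y = \exp(\|\nabla_yg\|_\infty) - 1$. Fix $x$, choose a state $\eta$ that maximizes $\nabla_xg$, and subtract \cref{eq:residual} at $\eta^x$ from the same equation at $\eta$. The term $y = x$ contributes at least $t_x/4$. For $y \neq x$, maximality gives
\[
\nabla_yg(\eta^x) - \nabla_yg(\eta) = \nabla_xg(\eta^y) - \nabla_xg(\eta) \leq 0,
\]
so this term contributes at least $-\|\nabla_xQ_y'\|_\infty\,t_y$. Therefore
\[
t_x \leq 4\|\nabla_x\xi\|_\infty + C\varepsilon\sum_{y:\,|x-y| \leq 2R}t_y .
\]
We take $\ell^2$ norms over $x$ and absorb the last term, to find that $\lip{g} \leq C\varepsilon\sqrt V$. By the Poincar\'e inequality, $\Var g \leq C\varepsilon^2\Var h_1$. Since $D = 2q - N$, \cref{eq:stable} and Lemma~\ref{lem:log} show that $\rho$ is within $C(\varepsilon + N^{-1/2})$ of
\[
\Corr(-h_1,D) = \frac{\sum_kv_k/k}{\big(\sum_kv_k/k^2\big)^{1/2}} .
\]

The last claim is a form of Kantorovich's inequality. Let $Z$ equal $1/k$ with probability $v_k$, so that $Z$ lies between $a = 1/k_2$ and $b = 1/k_1$. Since $(Z-a)(b-Z) \geq 0$,
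\[
\E(Z^2) \leq (a+b)\,\E(Z) - ab \leq \frac{(a+b)^2}{4ab}\,\E(Z)^2 . \qedhere
\]
\end{proof}

\end{document}
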